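\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Off-policy Confidence Sequences\\ for Policies That Keep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy confidence sequences certify the value of a contextual bandit policy
at any stopping time, provided that the policy was fixed before the data
arrived. We remove this proviso. Our sequence covers, at all times, the value
of the \emph{current} policy of an arbitrary learner trained on the same
stream. It uses no holdout set, no bound on the importance weights and no
restriction on the policy class, and it stores $O(\ln t)$ past policies. We
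bound its width in finite samples by the roughness of the path that the
policies took. For every concave modulus of continuity of that path, we prove a
lower bound that matches up to constants and the usual iterated logarithm.
Learning leaves the rate unchanged on H\"older paths of order above $1/2$, and
this threshold is sharp.
\end{abstract}

\section{Introduction}
Off-Policy Evaluation (OPE) uses the logs of a production Contextual Bandit
system to judge a policy that has not been deployed. A Confidence Sequence (CS)
makes this judgment continuous: its intervals are correct at all times at once,
so a candidate can be promoted the moment the evidence suffices.
Karampatziakis, Mineiro and Ramdas~\cite{kmr} constructed CSs for OPE by
betting, and called this use gated deployment.

Their theorem requires the candidate to be frozen. Often, however, the
candidate is an online learner that trains on every logged example. An update
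produces a policy that depends on the data already used as evidence, and the
guarantee no longer applies. Restarting the CS discards that evidence. A union
bound over the policy class is vacuous when the class is rich. Scoring each
policy on the next example certifies the average of all past policies, which
may be far from the one we want to deploy.

Here we extend the theorem of~\cite{kmr} to the current policy of any learner
and determine how wide the resulting CS has to be.

We use the following notation. In round $t$ a context $x_t\sim D$ arrives, a
known logging policy draws $a_t\sim h(\cdot;x_t)$ from a countable set, and a
reward $r_t\sim R(x_t,a_t)$ in $[0,1]$ is observed. The environment $(D,R)$ is
unknown. The triple $(x_t,a_t,r_t)$ is independent of $\F_{t-1}$, which contains
the earlier rounds and any private randomness of the learner. We write
$\E_{t-1}$ for expectation given $\F_{t-1}$. A \emph{learner} is any sequence of
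policies $\pi_t\ll h$ that is predictable, meaning that $\pi_t$ is
$\F_{t-1}$-measurable. We set $\pi_t=0$ for $t\le0$.

A \emph{signed policy} is a real function $u(a;x)$ that vanishes where $h$ does
and has finite $\rho(u)=\sup_x\sum_a|u(a;x)|$. All such suprema are assumed
measurable. With $\bar r(x,a)$ the mean of $R(x,a)$, let
\[
V(u)=\E_{x\sim D}\sum_a u(a;x)\bar r(x,a),\qquad
\|u\|^2=\E_{x\sim D}\sum_a\frac{u(a;x)^2}{h(a;x)}.
\]
For a policy $\pi$ with importance weight $w=\pi/h$, these are its value and
$\E[w^2]$. The \emph{roughness} of the learner's path at time $t$ is
\begin{equation}\label{eq:rough}
\Phi_t=\sum_{m\ge1}\frac{\omega_t(m)^2}{m(m+1)},\qquad
\omega_t(m)=\max_{1\le k\le m}\|\pi_t-\pi_{t-k}\|,
\end{equation}
and its \emph{speed} is $\Gamma_t=\max_{m\ge1}\rho(\pi_t-\pi_{t-m})/m\ge1/t$.
A frozen policy has $\Phi_t=\E[w^2]/t$ and $\Gamma_t=1/t$. The symbols
$\lesssim$ and $\gtrsim$ hide universal constants, and $\alpha\le1/2$
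throughout.

Our main result, Theorem~\ref{thm:main}, gives intervals $C_t$ such that, with
probability at least $1-\alpha$, for all $t\ge2$,
\begin{equation}\label{eq:simple}
V(\pi_t)\in C_t\qquad\text{and}\qquad
|C_t|\lesssim\sqrt{\Phi_t\ln(t/\alpha)}+\Gamma_t\ln(t/\alpha).
\end{equation}
The full statement has sharper logarithms. Its main features are these.
\begin{itemize}
\item Coverage holds for every learner. The width adapts to the realized path,
and the weights may be unbounded or have infinite variance.
\item A frozen policy gets width of order $\sqrt{\E[w^2]\ln\ln t/t}$. Steps of
size $O(1/t)$ keep this rate, even if the policy never converges.
\item The width is optimal for every concave modulus of continuity, up to
constants and the iterated logarithm (Theorem~\ref{thm:opt}).
\item The last iterate of stochastic gradient descent on a convex Lipschitz
loss is certified at rate $\tilde O(t^{-1/2})$ in any dimension
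(Theorem~\ref{thm:sgd}). A guarantee based on its step sizes alone cannot beat
$t^{-1/4}$.
\end{itemize}

\section{Background: CSs for a Frozen Policy}
Fix $\pi$ and let $w_i=\pi(a_i;x_i)/h(a_i;x_i)$. Theorem~1 of~\cite{kmr}
considers a skeptic who bets against $V(\pi)=v$ and has wealth
\begin{equation}\label{eq:kmr}
\prod_{i=1}^t\bigl(1+\lambda_{1,i}(w_i-1)+\lambda_{2,i}(w_ir_i-v)\bigr),
\end{equation}
where the bets are predictable and keep each factor nonnegative. At the true
value this is a martingale. By Ville's inequality~\cite{ville}, the values whose
wealth has never exceeded $1/\alpha$ form a CS.

We cannot substitute $\pi_t$ for $\pi$ in~\eqref{eq:kmr}, because $\pi_t$ has
seen the earlier rewards. We can evaluate $\pi_{t-m}$ on the last $m$ rounds and
widen the interval by $\rho(\pi_t-\pi_{t-m})$. If this distance is of order
$m/t$, the resulting width $m^{-1/2}+m/t$ is at best $t^{-1/3}$. If it is of
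order $\sqrt{m/t}$, the best width is $t^{-1/4}$. We will reach
$\tilde O(t^{-1/2})$ in both cases by estimating the change in value as well.

\section{Off-policy Confidence Sequences for Learners}
We first say what is to be guaranteed.
\begin{definition}\label{def:cs}
Let $C_t$ be an interval computed from $h$ and $(x_i,a_i,r_i,\pi_i)_{i\le t}$.
The sequence $(C_t)$ is a $(1-\alpha)$-CS for learners if, for every
environment and every learner,
\[
\Pr(\exists t:\ V(\pi_t)\notin C_t)\le\alpha.
\]
\end{definition}

The target is now random, but the linear map $V$ is not. We therefore let the
skeptic bet against maps. Let $\mathcal V$ be the set of value maps of all
environments. Against a candidate $v\in\mathcal V$, the skeptic predictably
chooses two signed policies, a position $u_i$ and a control variate $g_i$, and a
number $b_i$. The payoff in round $i$ is
\[
\xi_i=\frac{u_i(a_i;x_i)r_i+g_i(a_i;x_i)}{h(a_i;x_i)}-\sum_a g_i(a;x_i)-b_i,
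\]
and the choices must ensure $\xi_i\ge-1$. The position has fair price $v(u_i)$,
of which $b_i$ is paid at once. The rest is charged to the logarithm of the
wealth:
\[
K_t(v)=\exp\Bigl(\sum_{i=1}^tb_i-v\Bigl(\sum_{i=1}^tu_i\Bigr)\Bigr)
\prod_{i=1}^t(1+\xi_i).
\]

\begin{theorem}\label{thm:wealth}
$K_t(V)$ is a nonnegative supermartingale, and a martingale if $b_i=V(u_i)$ for
all $i$. With probability at least $1-\alpha$, for all $t$ and all signed
policies $u$,
\[
V(u)\in\Bigl\{v(u):\ v\in\mathcal V,\ \max_{s\le t}K_s(v)\le1/\alpha\Bigr\}.
\]
\end{theorem}

Proofs are deferred to Appendix~\ref{app:proofs}. The choice
$u_i=\lambda_{2,i}\pi$, $g_i=\lambda_{1,i}\pi$, $b_i=\lambda_{2,i}v(\pi)$ turns
$K_t(v)$ into~\eqref{eq:kmr}, so Theorem~1 of~\cite{kmr} is a special case.
Subtracting $\lambda_{2,i}\pi q$ from $g_i$ adds a reward predictor $q$.

Theorem~\ref{thm:wealth} is the easy step. It is useful because, when the bets
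do not depend on $v$, the wealth depends on $v$ only through the \emph{total}
position. To learn about $V(\pi_t)$ it suffices that the positions add up to a
multiple of $\pi_t$. The difficulty is to arrange this for every $t$ with small
positions, before $\pi_t$ is known.

\section{Main Betting Strategy: TOPE}
We call our strategy TOPE, for Telescoped OPE. We start from a slow scheme for
one horizon and then make it both streaming and time-uniform.

\subsection{Spreading the Updates}
At a known horizon $n$, each update can be spread evenly over the rounds that
remain. These are the weights of the cram estimator of Jia, Imai and
Li~\cite{cram}. Their total size has an exact form, which explains
definition~\eqref{eq:rough}.

\begin{lemma}\label{lem:cram}
Let $u_i=\sum_{s=1}^i(\pi_s-\pi_{s-1})/(n-s+1)$, with all $\|\pi_s\|$ finite.
Then
\[
\sum_{i=1}^nu_i=\pi_n\qquad\text{and}\qquad
\sum_{i=1}^n\|u_i\|^2=\sum_{m\ge1}\frac{\|\pi_n-\pi_{n-m}\|^2}{m(m+1)}.
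\]
\end{lemma}

So the cost depends on displacements, which are much smaller than sums of step
sizes when the steps partly cancel. This scheme has two drawbacks for us. It
keeps every past policy. It also changes with $n$, so a union bound over
horizons costs $\ln n$ even for a frozen policy.

\subsection{Dyadic Checkpoints}\label{sec:blocks}
For $j\ge0$ and $k\ge2$, the \emph{block} $(j,k)$ has level $j$ and consists of
the rounds $2^j(k-1)<i\le2^jk$. Its \emph{checkpoint} is the learner's policy in
its first round. Blocks with $k\le4$ are \emph{roots}. Any other block has the
\emph{parent} $(j+1,\lfloor(k-1)/2\rfloor)$, which ends before the block begins.
The \emph{increment} $\delta_B$ of a block $B$ is its checkpoint minus its
parent's checkpoint, or just its checkpoint if $B$ is a root. It is known when
$B$ begins.

The \emph{chain} of a time $t\ge2$ is the block $B_0=(0,t)$ together with its
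ancestors $B_1,\dots,B_J$, the last of which is a root. These blocks are
disjoint, and
\begin{equation}\label{eq:telescope}
\pi_t=\sum_{j=0}^J\delta_{B_j}.
\end{equation}
We say that $B_j$ has \emph{depth} $J-j$. Old changes are thus evaluated on long
blocks and recent changes on short ones. Nearby times share most of their
chains.

\subsection{Betting on Increments}
An importance weighted increment can be unbounded in both directions. The
control variate $\delta^-=\max(-\delta,0)$ removes the lower tail. With
$\delta^+=\max(\delta,0)$, let
\begin{equation}\label{eq:score}
Y_i(\delta)=\frac{\delta^+(a_i;x_i)r_i+\delta^-(a_i;x_i)(1-r_i)}{h(a_i;x_i)}
-\sum_a\delta^-(a;x_i).
\end{equation}
For predictable $\delta$ we have $\E_{i-1}Y_i(\delta)=V(\delta)$ and
$Y_i(\delta)\ge-\rho(\delta)$.

Let $B$ be a block of level $j$ whose root has level $J$. A stake
$\lambda\in\{1,2,4,\dots,2^J\}$ is \emph{safe} for $B$ if
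$\lambda2^{-j}\rho(\delta_B)\le1/2$. For each safe stake and each sign
$\sigma=\pm1$ we record
\begin{equation}\label{eq:X}
X^\sigma_{B,\lambda}=\sum_{i\in B}\ln\bigl(1+\lambda2^{-j}Y_i(\sigma\delta_B)\bigr).
\end{equation}

A \emph{segment} $G$ is a run of consecutive blocks of a chain. Put
$\delta_G=\sum_{B\in G}\delta_B$ and
\[
\ell_G=\ln\bigl(80(J+1)^34^d/\alpha\bigr),
\]
where $J$ is the level of the chain's root and $d$ is the largest depth in $G$.
Using one stake $\lambda$ throughout $G$ builds the total position
$\lambda\sigma\delta_G$. Theorem~\ref{thm:wealth} and the inequality
$|V(u)|\le\rho(u)$ then lead to this lower confidence bound on
$\sigma V(\delta_G)$:
\begin{equation}\label{eq:LG}
L^\sigma(G)=\max\Bigl\{-\rho(\delta_G),\
\max_\lambda\frac1\lambda\Bigl(\sum_{B\in G}X^\sigma_{B,\lambda}-\ell_G\Bigr)\Bigr\}.
\end{equation}
The inner maximum is over the stakes that are safe for all of $G$, and is
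$-\infty$ if there are none. Finally, we maximize over the partitions
$\mathcal P$ of the chain of $t$ into segments:
\begin{equation}\label{eq:Ct}
L_t^\sigma=\max_{\mathcal P}\sum_{G\in\mathcal P}L^\sigma(G),\qquad
C_t=[L_t^{+},-L_t^{-}]\cap[0,1],\qquad C_1=[0,1].
\end{equation}

\begin{algorithm}[tb]
\caption{TOPE: Telescoped Off-Policy Evaluation}
\label{alg:tope}
\begin{algorithmic}
\STATE {\bfseries Input:} $h$, $\alpha$
\FOR{$t=1,2,\dots$}
\STATE Receive $\pi_t$ and form the increments of the blocks that begin at $t$
\STATE Observe $(x_t,a_t,r_t)$
\STATE Update the sums~\eqref{eq:X} of the blocks that contain $t$
\STATE Output $C_t$ from~\eqref{eq:Ct}, by dynamic programming along the chain
\STATE For each $j$, discard the level $j$ blocks that began by round $t-3\cdot2^j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tope} keeps a bounded number of blocks per level. It stores
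and evaluates $O(\ln t)$ policies and does $O(\ln^3t)$ arithmetic operations per
round. It also uses the $\rho$-distances between stored policies. Any larger
pseudometric, such as a Lipschitz constant times the distance between
parameters, may replace them in both the algorithm and $\Gamma_t$.

\subsection{Coverage and Width}
For a nondecreasing function $\omega$ define
\begin{gather*}
\Phi(\omega,m)=\sum_{1\le k\le m}\frac{\omega(k)^2}{k(k+1)},\\
W_t(\omega,\ell)=\sqrt{\ell\,\Phi(\omega,\infty)}
+\sum_{n\ge0}\sqrt{2^n\,\Phi\bigl(\omega,t2^{-2^n}\bigr)}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $\ell_t=\ln(\ln(et)/\alpha)$. For every environment and every learner there
is an event $\Omega$ of probability at least $1-\alpha$ on which TOPE satisfies,
for all $t\ge2$,
\[
V(\pi_t)\in C_t\qquad\text{and}\qquad
|C_t|\lesssim W_t(\omega_t,\ell_t)+\Gamma_t\ln(t/\alpha).
\]
In particular, TOPE is a $(1-\alpha)$-CS for learners.
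\end{theorem}

The sum over $n$ is the price of repeated trials. By time $t$ a learner can have
tried about $t/m$ changes lasting $m$ rounds each, and one of them may look good
by luck. The sum vanishes for a frozen policy. It is always at most
$4\sqrt{\Phi_t\log_2t}$, which gives~\eqref{eq:simple}.

\paragraph{Hedging.} TOPE gives up constant factors on a frozen policy. To
recover them, take any CS for $V(\pi_1)$, widen it by $\rho(\pi_t-\pi_1)$, and
intersect it with TOPE, running each at level $\alpha/2$.

\subsection{Optimality}
The bound is tight already for two actions and uniform logging. Let
$\omega:[0,\infty)\to[0,1]$ be concave and nondecreasing with $\omega(0)=0$. An
\emph{$\omega$-learner} is one that always satisfies
\[
|\pi_t(a;x)-\pi_s(a;x)|\le\omega(|t-s|)\qquad\text{for all }x,\ a\text{ and }s,t\ge1.
\]
Let $\alpha\le1/20$, let $T\ge8\ln(T/\alpha)$ be a power of two, and let $m_0$
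be the least power of two that is at least $\ln(T/\alpha)$. Define
\[
\tilde\omega(m)=\begin{cases}
m\,\omega(m_0)/m_0,&m\le m_0,\\
\omega(m),&m_0<m\le T,\\
1,&m>T.
\end{cases}
\]
The first case covers changes that are too recent to be worth estimating. The
last accounts for the unknown value of the initial policy.

\begin{theorem}\label{thm:opt}
Take two actions, uniform logging, and any $\omega,\alpha,T$ as above.
\begin{enumerate}
\item[(a)] For every environment and every $\omega$-learner, on $\Omega$, TOPE
has $|C_t|\lesssim W_T(\tilde\omega,\ell_T)$ for all $t\in(T,2T]$.
\item[(b)] There is a finite context space on which the following holds. For
every $(1-\alpha)$-CS for learners there are an environment, an
$\omega$-learner and a time $t\in(T,2T]$ such that
$|C_t|\gtrsim W_T(\tilde\omega,\ln(1/\alpha))$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Apart from constants, the two bounds differ only by the term $\ln\ln(eT)$ in
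$\ell_T$. An iterated logarithm is the classical cost of an unbounded horizon,
even for a frozen policy~\cite{farrell,howard}.

The lower bound uses a learner that searches a large pool of useless features
for one that looks predictive on past data. An observer cannot tell it from a
learner that adopts a useful feature. Only the rounds after a change carry
evidence about that change.

\section{Extensions}
\subsection{Heavy-Tailed Weights}
For $p\in(1,2]$ let $\|u\|_p^p=\E_{x\sim D,a\sim h}|u/h|^p$, and define
$\omega_{t,p}$ as in~\eqref{eq:rough} with this norm. TOPE adapts to $p$ with no
modification.

\begin{theorem}\label{thm:heavy}
On $\Omega$, for all $t\ge2$ and all $p\in(1,2]$,
\[
|C_t|\lesssim\bigl(\ln(t/\alpha)\bigr)^{1-1/p}
\Bigl(\sum_{m=1}^{6t}\frac{\omega_{t,p}(m)^p}{m^p}\Bigr)^{1/p}
+\Gamma_t\ln(t/\alpha).
\]
\end{theorem}

\subsection{Known Context Distribution}
The speed $\Gamma_t$ involves a supremum over contexts, so it is large just
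after any change to a deterministic policy. This dependence comes from not
knowing $D$.

\begin{theorem}\label{thm:speed}
(a) If $D$ is known, a variant of TOPE satisfies Theorem~\ref{thm:main} with
$1/t$ in place of $\Gamma_t$.

(b) Let $\alpha\le1/20$, $m=\lfloor\frac14\log_2(1/\alpha)\rfloor$, $t>m$ and
$0<\gamma\le1/m$. There is a finite context space, with two uniformly logged
actions, on which the following holds. For every $(1-\alpha)$-CS for learners,
some environment and learner have $\|\pi_s-\pi_1\|=0$ and
$\rho(\pi_{s+1}-\pi_s)\le2\gamma$ for all $s\ge1$, and yet $|C_t|\ge\gamma m/2$
with probability at least $1/2$.
\end{theorem}

\subsection{Adaptive Logging and Gated Deployment}\label{sec:gated}
Suppose round $i$ is logged by a predictable $h_i$, with $\pi_s\ll h_i$ for
$s\le i$. Use $h_i$ in~\eqref{eq:score}. Then Theorem~\ref{thm:main} holds with
$\min_{t/6<i\le t}h_i$ in place of $h$ in the norm that defines $\omega_t$.

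For gated deployment against a fixed $h$, subtract $h$ from the increment of
each root and clip the output to $[-1,1]$. Theorem~\ref{thm:main} then holds for
$V(\pi_t)-V(h)$, with the convention $\pi_s=h$ for $s\le0$ and with
$\max(\Gamma_t,1/t)$ in place of $\Gamma_t$. We can keep training until the lower
endpoint is positive and deploy the policy of that round. The probability of
deploying a policy that is no better than $h$ is at most $\alpha$.

\section{Related Work}
The CSs of~\cite{kmr} build on the betting method of Waudby-Smith and
Ramdas~\cite{wsr}, and their width was left open there. Waudby-Smith et
al.~\cite{anytime} allow adaptive logging and unbounded weights, and attain an
iterated logarithm rate. They also cover the running average of changing
values, even in drifting environments, which we do not treat. Ryu et
al.~\cite{ryu} prove finite-sample, variance-adaptive rates for a fixed policy,
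and Shekhar and Ramdas~\cite{shekhar} prove near-optimality of betting for
bounded means. On a single root, the betting term in~\eqref{eq:LG} is the
logarithmic smoothing bound of Sakhi et al.~\cite{sakhi}. Recent work also
treats the identification of an optimal policy~\cite{molitor} and inference on
the value of policy improvement~\cite{whitehouse}.

Data-dependent policies can be handled by time-uniform PAC-Bayes
bounds~\cite{chugg}, which pay a divergence from a prior. They can also be
handled by uniform stability~\cite{bousquet}, which concerns what the learner
would have done on other data. Stability can fail for nonsmooth gradient
methods~\cite{bassily}. Progressive validation~\cite{blum} needs neither
condition, but it evaluates the average iterate.

The closest work evaluates the last iterate from its path. The idea of
telescoping the final policy and scoring each increment on later data is that
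of Jia et al.~\cite{cram}. They prove asymptotic normality at a fixed horizon,
under a stability condition that makes the steps summable. Pardeshi et
al.~\cite{oeuvre} estimate the current loss of an online learner by scoring each
example on two consecutive models. Their rates and concentration bounds rest on
one-step stability. Related decompositions appear in recursive
PAC-Bayes~\cite{recursive} and multilevel Monte Carlo~\cite{giles}. To our
knowledge, the time-uniform bound in terms of realized roughness and its
matching lower bound are new.

Three proof devices are borrowed. The sum in $W_t$ is a discrete form of
Fernique's chaining integral~\cite{fernique}. Selecting an index in proportion
to its likelihood is the likelihood encoder of information theory~\cite{song}.
Our second moment computation follows the approach to detecting a path in a
graph of Arias-Castro et al.~\cite{maze}.

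\section{Examples}
\subsection{H\"older Paths and Bounded Steps}
Table~\ref{tab:rates} evaluates Theorem~\ref{thm:opt} for fixed $\alpha$, so that
$m_0$ is of order $\ln T$. In the second row $\Phi(\tilde\omega,m)$ is
$O(m^{2\beta-1}T^{-2\beta})$ for $m\le T$, and the sum over $n$ is
$O(T^{-1/2})$. In the last three rows $\Phi(\tilde\omega,m)$ reaches its final
order by $m=T^c$ for some $c<1$. Both bounds of Theorem~\ref{thm:opt} are then of
order $\sqrt{\Phi(\tilde\omega,\infty)\ln T}$, so these three rates are exact,
logarithms included.

\begin{table}[t]
\caption{Widths for $\omega$-learners. Each $\omega$ is capped at $1$. Constants
may depend on $\alpha$, $\beta$ and $\kappa$.}
\label{tab:rates}
\centering
\begin{tabular}{lll}
\toprule
$\omega(m)$ & $\Phi(\tilde\omega,\infty)$ & Width\\
\midrule
$0$ & $1/T$ & $\sqrt{\ln\ln T/T}$\\
$(m/T)^\beta$, $\frac12<\beta\le1$ & $1/T$ & $\sqrt{\ln\ln T/T}$\\
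$(m/T)^{1/2}$ & $(\ln T)/T$ & $(\ln T)/\sqrt T$\\
$(m/T)^\beta$, $0<\beta<\frac12$ & $(\ln T)^{2\beta-1}T^{-2\beta}$ & $((\ln T)/T)^\beta$\\
$mT^{-\kappa}$, $0<\kappa<1$ & $T^{-\kappa}$ & $\sqrt{T^{-\kappa}\ln T}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Stochastic Gradient Descent}
By the last row of the table, knowing only that steps have size $t^{-1/2}$
cannot guarantee a width below $t^{-1/4}$. Gradient descent takes steps of this
size, but they largely cancel, and TOPE benefits automatically.

Let $\Theta$ be a compact convex set of diameter at most $1$ in a Euclidean
space of any dimension. Let the policies $\pi^\theta$ satisfy
$\|\pi^\theta\|\le L$, and let $\theta\mapsto\pi^\theta$ be $L$-Lipschitz for
both $\|\cdot\|$ and $\rho$. Let $f(\theta;x,a,r)$ be any integrable loss that is
convex in $\theta$ with subgradients of norm at most $1$. The learner sets
$\pi_t=\pi^{\theta_t}$ and
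$\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\nabla_t/\sqrt t)$, where $\nabla_t$
is a subgradient of $f(\cdot;x_t,a_t,r_t)$ at $\theta_t$.

\begin{theorem}\label{thm:sgd}
For this learner and all $t\ge2$, TOPE satisfies
\[
\E\bigl[|C_t|\,\I_\Omega\bigr]\lesssim\frac{L\,(\ln(t/\alpha))^{3/2}}{\sqrt t}.
\]
\end{theorem}

The loss need not be smooth or strongly convex, and it need not be related to
the value.

\section{Conclusions}
A policy can be trained and certified on the same stream, at all times, with
logarithmically many checkpoints. The cost is set by the roughness of its path,
and the rate is that of a frozen policy above H\"older order $1/2$. We have not
optimized constants or run experiments. Our lower bound concerns procedures
that are valid for all learners. A procedure that knows the learning algorithm,
or a small class containing its policies, may do better. Finding the optimal
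width for a given algorithm remains open.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Main Lemma}
\begin{lemma}\label{lem:main}
Let $\xi_i\ge-1$ be adapted, with $\E_{i-1}|\xi_i|<\infty$ almost surely. Then
$M_t=\prod_{i\le t}(1+\xi_i)\exp(-\E_{i-1}\xi_i)$ is a nonnegative
supermartingale with $M_0=1$. For each $\ell>0$, with probability at least
$1-e^{-\ell}$,
\[
\sum_{i\le t}\ln(1+\xi_i)\le\sum_{i\le t}\E_{i-1}\xi_i+\ell\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
With $\mu=\E_{t-1}\xi_t$ we have $\E_{t-1}M_t=M_{t-1}(1+\mu)e^{-\mu}\le M_{t-1}$.
Ville's inequality gives $\Pr(\sup_tM_t\ge e^\ell)\le e^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wealth}}
\begin{proof}
Consider the bets against $v=V$. We have
$\E_{i-1}|\xi_i|\le\rho(u_i)+2\rho(g_i)+|b_i|$. The two terms involving $g_i$
have the same mean given $\F_{i-1}$ and $x_i$, so $\E_{i-1}\xi_i=V(u_i)-b_i$.
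Since $V$ is linear, $K_t(V)$ is the process $M_t$ of Lemma~\ref{lem:main}. It
is a martingale when these means vanish. With probability at least $1-\alpha$ it
never exceeds $1/\alpha$, and then $V$ is a retained candidate at every time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cram}}
\begin{proof}
For $1\le k\le n$, the update $d_k=\pi_{n-k+1}-\pi_{n-k}$ appears in the last
$k$ positions with coefficient $1/k$. This gives the first identity, and also
\[
\sum_i\|u_i\|^2=\sum_{k,l}\langle d_k,d_l\rangle\frac{\min(k,l)}{kl}
=\sum_{k,l}\langle d_k,d_l\rangle\sum_{m\ge\max(k,l)}\frac1{m(m+1)}.
\]
Exchange the sums and use $\sum_{k\le\min(m,n)}d_k=\pi_n-\pi_{n-m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For the chain of $t$, write $B_j=(j,k_j)$ and $\delta_j=\delta_{B_j}$. Let $s_j$
be the first round of $B_j$ and let $s_{J+1}=0$, so that
$\delta_j=\pi_{s_j}-\pi_{s_{j+1}}$. Induction gives
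$k_j+1=\lfloor(t+1)/2^j\rfloor$, and $k_J\in\{2,3,4\}$. Hence
\begin{equation}\label{eq:lags}
3\cdot2^J\le t+1<6\cdot2^J,\qquad t-s_j<3\cdot2^j\quad(0\le j\le J+1).
\end{equation}
For a segment $G$ let $S_p(G)=\sum_{B_j\in G}2^{-j(p-1)}\|\delta_j\|_p^p$.

\begin{lemma}\label{lem:segment}
There is an event $\Omega$ of probability at least $1-\alpha$ on which
$L^\sigma(G)\le\sigma V(\delta_G)$ for every segment $G$ and sign $\sigma$, and
\begin{equation}\label{eq:gap}
\sigma V(\delta_G)-L^\sigma(G)\le\frac{2\ell_G}\lambda+4\lambda^{p-1}S_p(G)
\end{equation}
for every $p\in(1,2]$ and every stake $\lambda$ that is safe for all of $G$.
\end{lemma}
\begin{proof}
Fix $G$, $\sigma$ and $\lambda$. Let $\xi_i=\lambda2^{-j}Y_i(\sigma\delta_j)$ if
$i$ lies in a block $B_j\in G$ for which $\lambda$ is safe, and let $\xi_i=0$
otherwise. The blocks are disjoint. The increment and the safety of each block
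are known when it begins. Also $\xi_i\ge-1/2$. Apply Lemma~\ref{lem:main} to
$\xi_i$ and to
\[
\frac1{1+\xi_i}-1=-\xi_i+\frac{\xi_i^2}{1+\xi_i}.
\]
Outside an event of probability $2e^{-\ell_G}$ we obtain
\begin{equation}\label{eq:twosided}
-\ell_G\le\sum_i\E_{i-1}\xi_i-\sum_i\ln(1+\xi_i)
\le\ell_G+\sum_i\E_{i-1}\frac{\xi_i^2}{1+\xi_i}.
\end{equation}

If $\lambda$ is safe for all of $G$, then
$\sum_i\E_{i-1}\xi_i=\lambda\sigma V(\delta_G)$ and
$\sum_i\ln(1+\xi_i)=\sum_{B\in G}X^\sigma_{B,\lambda}$. For $\xi\ge-1/2$ we have
$\xi^2/(1+\xi)\le2|\xi|^p$. The score~\eqref{eq:score} is a difference of two
nonnegative terms. Each has conditional $p$-th moment at most $\|\delta\|_p^p$,
the second by Jensen's inequality. So
\begin{equation}\label{eq:moment}
\E_{i-1}|Y_i(\delta)|^p\le2\|\delta\|_p^p,
\end{equation}
and the last sum in~\eqref{eq:twosided} is at most $4\lambda^pS_p(G)$. Dividing
\eqref{eq:twosided} by $\lambda$, and recalling $|V(\delta_G)|\le\rho(\delta_G)$,
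gives both claims.

It remains to take a union bound. Each level $J$ has three roots, and a block
has at most two children. So at most $3\cdot2^d(d+1)$ segments have root level
$J$ and largest depth $d$. With $J+1$ stakes and two signs, the total failure
probability is at most
\[
\sum_{J,d\ge0}\frac{3\cdot2^d(d+1)\cdot(J+1)\cdot4\alpha}{80(J+1)^34^d}
=\frac{12\alpha}{80}\cdot\frac{\pi^2}6\cdot4<\alpha.\qedhere
\]
\end{proof}

Next we choose the stake. Let $G$ be a segment of the chain of $t$. Suppose that
$\bar\Gamma\ge1/t$ and $\rho(\delta_j)\le9\cdot2^j\bar\Gamma$ for all $B_j\in G$.
Put
\begin{align*}
\epsilon_p(G)&=8\ell_G^{1-1/p}S_p(G)^{1/p}+72\ell_G\bar\Gamma,\\
\lambda^*&=\min\bigl\{(\ell_G/S_p(G))^{1/p},\ 1/(18\bar\Gamma)\bigr\}.
\end{align*}
Then $4\ell_G/\lambda^*\le\epsilon_p(G)$ and $\lambda^*\le t/18\le2^J$. If
$\epsilon_p(G)\le2$ then $\lambda^*\ge1$, so some stake lies in
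$(\lambda^*/2,\lambda^*]$. That stake is safe, and~\eqref{eq:gap} gives, on
$\Omega$,
\begin{equation}\label{eq:eps}
\sigma V(\delta_G)-L^\sigma(G)\le\epsilon_p(G)
\qquad\text{whenever }\epsilon_p(G)\le2.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $t\ge2$ and $0\le j_0\le J$. Suppose that a nondecreasing $\bar\omega$ and a
number $\bar\Gamma\ge1/t$ satisfy $\|\delta_j\|\le2\bar\omega(6\cdot2^j)$ and
$\rho(\delta_j)\le9\cdot2^j\bar\Gamma$ for $j_0\le j\le J$. Then, on $\Omega$,
\[
|C_t|\lesssim W_t(\bar\omega,\ell_t)+\bar\Gamma\ln(t/\alpha)+\rho(\pi_t-\pi_{s_{j_0}}).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:telescope}, $|C_t|$ is at most the sum of
$\sigma V(\delta_G)-L^\sigma(G)$ over both signs and over the segments of any
partition. Let the blocks below level $j_0$, if any, form one segment. By the
first option in~\eqref{eq:LG}, it contributes at most
$2\rho(\pi_t-\pi_{s_{j_0}})$. For any partition of the other blocks,
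\eqref{eq:eps} gives
\begin{equation}\label{eq:sum}
|C_t|\le2\rho(\pi_t-\pi_{s_{j_0}})+2\sum_G\epsilon_p(G).
\end{equation}
This is trivially true if some $\epsilon_p(G)$ exceeds $2$. We use it with $p=2$.

The weights $1/(k(k+1))$ over $6\cdot2^j\le k<12\cdot2^j$ sum to $2^{-j}/12$, and
these ranges are disjoint. Therefore
\[
\sum_{j=j_0}^{i}2^{-j}\|\delta_j\|^2\le48\,\Phi(\bar\omega,12\cdot2^i).
\]

Note that $\ell_t>1$, and that $\ell_G\lesssim\ell_t+d$ when $G$ has largest
depth $d$. Let $n_0$ be the least integer with $2^{n_0}\ge\ell_t$. Among the
blocks of level at least $j_0$, put those of depth below $2^{n_0}+3$ in one
segment. It has $\ell_G\lesssim\ell_t$ and
$S_2(G)\le48\,\Phi(\bar\omega,\infty)$.

For each $n\ge n_0$, put those with depth in $[2^n+3,2^{n+1}+3)$ in one segment.
It has $\ell_G\lesssim2^n$. By~\eqref{eq:lags} its levels $i$ satisfy
$12\cdot2^i\le4(t+1)2^{-2^n-3}\le t2^{-2^n}$, so
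$S_2(G)\le48\,\Phi(\bar\omega,t2^{-2^n})$. It is empty unless $2^n\le J$.

Hence $\sum_G\sqrt{\ell_GS_2(G)}\lesssim W_t(\bar\omega,\ell_t)$ and
$\sum_G\ell_G\lesssim\ell_t+J\lesssim\ln(t/\alpha)$. Substitute these
into~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\Omega$, Lemma~\ref{lem:segment} and~\eqref{eq:telescope} give
$L_t^\sigma\le\sigma V(\pi_t)$, which is coverage. Write
$\delta_j=(\pi_t-\pi_{s_{j+1}})-(\pi_t-\pi_{s_j})$. By~\eqref{eq:lags},
$\|\delta_j\|\le2\omega_t(6\cdot2^j)$ and $\rho(\delta_j)\le9\cdot2^j\Gamma_t$.
Apply Lemma~\ref{lem:chain} with $j_0=0$, for which $s_0=t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
Write $T=2^N$, $m_0=2^{j_0}$ and $\ell=\ln(1/\alpha)$. Note that
$m_0\le2\ln(T/\alpha)\le T/4$.

\begin{proof}[Proof of (a)]
Let $t\in(T,2T]$. By~\eqref{eq:lags}, $2^J>T/6$, so $2^J\ge T/4$ and $j_0\le J$.
For $j_0\le j<J$, both $\|\delta_j\|$ and $\rho(\delta_j)$ are at most
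$2\omega(6\cdot2^j)$. By concavity this is at most $12\cdot2^j\omega(m_0)/m_0$.
The root has $\|\delta_J\|\le\sqrt2$, $\rho(\delta_J)=1$ and $6\cdot2^J>t>T$. So
Lemma~\ref{lem:chain} applies with $\bar\omega=\tilde\omega$ and
$\bar\Gamma=2\omega(m_0)/m_0+1/t$. Also
$\rho(\pi_t-\pi_{s_{j_0}})\le2\omega(3m_0)\le6\omega(m_0)$.

Since $t2^{-2^n}\le T2^{-2^{n-1}}$ for $n\ge1$, we have
$W_t(\tilde\omega,\ell_t)\lesssim W:=W_T(\tilde\omega,\ell_T)$. Thus
\[
|C_t|\lesssim W+\omega(m_0)+\ln(T/\alpha)/T.
\]
The last term is at most $2\sqrt{\ell/T}\lesssim W$, because $\ell\le T$ and
$\Phi(\tilde\omega,\infty)\ge1/(T+1)$.

For the middle term, note that $\Phi(\tilde\omega,m_0)\ge\omega(m_0)^2/(2m_0)$.
If $\ln T\le2\ell$, then $m_0\le6\ell$ and the first term of $W$ is
$\gtrsim\omega(m_0)$. Otherwise $T>400$ and $m_0\le3\ln T\le\sqrt T$. Then the
term of $W$ with $N/4<2^n\le N/2$ is $\gtrsim\omega(m_0)$.
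\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: decomposing the modulus.} Interpolate $\omega$ linearly between
the points $0,2^{j_0},2^{j_0+1},\dots,2^N$, and extend the result by a constant.
This function is concave, nondecreasing and at most $\omega$. It therefore has
the form
\[
\sum_{j=j_0}^N\gamma_j\min(1,m/2^j),\qquad
\gamma_j\ge0,\quad\sum_j\gamma_j=\omega(T)\le1.
\]
It agrees with $\tilde\omega$ at $m=2^k$ for $0\le k\le N$.

Let $\theta_{j_0},\dots,\theta_N\ge0$ be numbers, chosen in Step~5, such that
\begin{equation}\label{eq:budget}
\sum_{j\ge i}2^{j+1}\theta_j^2\le\frac{\ell+(N-i)\ln2}8\qquad(j_0\le i\le N).
\end{equation}
The right side is at most $m_0/8$, so every $\theta_j\le1/4$.

\emph{Step 2: the policies.} For $j_0\le j\le N$, partition $(T,2T]$ into the
real intervals $e=(k2^j,(k+1)2^j]$ of level $j$. For such an interval put
$\gamma_e=\gamma_j$, $\theta_e=\theta_j$, $n_e=(k-1)2^j$ and
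\[
\Lambda_e(s)=\max\{0,\ 1-\mathrm{dist}(s,e)/2^j\}.
\]
Then $\Lambda_e=1$ on $e$, and $\Lambda_e(s)=0$ for $s\le n_e$. The top interval
$e_*=(T,2T]$ has $n_{e_*}=0$.

A context consists of signs $x_{e,l}$, with $l=1,\dots,M$ for each interval $e$.
We take $M$ so large that $(1+4^T/M)^{N+1}\le1.01$. The actions are $\pm1$. Given
indices $S_e\in\{1,\dots,M\}$, define
\[
\pi_s(a;x)=\frac12+\frac a4\,x_{e_*,S_{e_*}}
+\frac a8\sum_e\gamma_e\Lambda_e(s)\,x_{e,S_e}.
\]
Within level $j$ we have $\sum_e\Lambda_e(s)\le2$ and
$\sum_e|\Lambda_e(s)-\Lambda_e(s')|\le4\min(1,|s-s'|/2^j)$. So each $\pi_s$ is a
policy. Provided that each $S_e$ is chosen by the end of round $n_e$, these
policies form an $\omega$-learner.

\emph{Step 3: the scenarios.} In each round draw a fair sign $y$ and,
independently, mutually independent signs $z_{e,l}$. The context is
$x_{e,l}=yz_{e,l}$ and the reward is $\I[a=y]$. This defines an environment. The
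data of round $i$ determine its signs $z_{i,e,l}$. The value of a policy is
$\E\,\pi(y;x)$.

Under the null scenario $P$, all signs are fair. After round $n_e$ the learner
uses fresh randomness to choose $S_e=l$ with probability
$H_{e,l}/(M\bar H_e)$, where
\[
H_{e,l}=\prod_{i\le n_e}(1+\theta_ez_{i,e,l}),\qquad
\bar H_e=\frac1M\sum_lH_{e,l}.
\]
Here $V(\pi_s)=1/2$ for all $s$, whichever indices are chosen.

For an integer $t\in(T,2T]$, scenario $Q_t$ differs only on the intervals that
contain $t$. For each of them $S_e$ is drawn uniformly in advance, the
environment gives $z_{e,S_e}$ mean $\theta_e$, and the learner uses that index.
Thus $Q_t$ is a finite mixture of pairs of an environment and an
$\omega$-learner. In every such pair
\[
V(\pi_t)=\frac12+\Delta,\qquad
\Delta=\frac{\theta_N}4+\frac18\sum_j\gamma_j\theta_j.
\]

\emph{Step 4: the scenarios cannot be separated.} The interval $C_t$ is a
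function of the first $t$ rounds and the indices $S_e$ with $n_e<t$. On these
variables the likelihood ratio of $Q_t$ to $P$ is
\[
Z_t=\prod_{e\ni t}
\frac{M^{-1}\prod_{i\le t}(1+\theta_ez_{i,e,S_e})}{H_{e,S_e}/(M\bar H_e)}
=\prod_{e\ni t}\Bigl(\bar H_e\prod_{n_e<i\le t}(1+\theta_ez_{i,e,S_e})\Bigr).
\]
Under $P$, the factors of different intervals are independent and have mean
one. The signs $z_{i,e,S_e}$ with $i>n_e$ are fair, mutually independent and
independent of $\bar H_e$. Moreover $\E_P\bar H_e^2\le1+4^T/M$, and
$t-n_e\le2^{j+1}$ when $e\ni t$ has level $j$.

Let $i$ be the lowest level at which $t$ and $t'$ share an interval.
By~\eqref{eq:budget},
\[
\E_PZ_tZ_{t'}\le1.01\exp\Bigl(\sum_{j\ge i}2^{j+1}\theta_j^2\Bigr)
\le1.01\,\alpha^{-1/8}2^{(N-i)/8}.
\]
A fraction $2^{i-N}$ of all pairs share an interval of level $i$. So
$\bar Z=T^{-1}\sum_tZ_t$ satisfies
\[
\E_P\bar Z^2\le1.01\,\alpha^{-1/8}\sum_{d\ge0}2^{-7d/8}\le2.23\,\alpha^{-1/8}.
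\]
The event $F=\{\exists s:1/2\notin C_s\}$ has $P(F)\le\alpha$. By
Cauchy--Schwarz,
\[
\frac1T\sum_tQ_t(1/2\notin C_t)\le\E_P[\bar Z\,\I_F]
\le\sqrt{2.23\,\alpha^{7/8}}\le0.41.
\]
Fix a $t$ whose term is at most $0.41$. Coverage gives
$Q_t(1/2+\Delta\notin C_t)\le0.05$. Hence $Q_t(|C_t|\ge\Delta)\ge1/2$, and the
same holds for some component of the mixture.

\emph{Step 5: choosing $\theta$.} Let $A_k=2^{-k/2}\tilde\omega(2^k)$ for
$0\le k\le N$. Grouping lags dyadically, and using Step~1, we have
\begin{equation}\label{eq:A}
\Phi(\tilde\omega,2^i)\le2\sum_{k\le i}A_k^2\quad(0\le i\le N),\qquad
A_k=\sum_j\gamma_j2^{-j/2}\,2^{-|j-k|/2}.
\end{equation}
Let $\zeta^*$ be the nonnegative multiple of $A$ with Euclidean norm
$\sqrt\ell$. For each $n\ge0$ with $2^n\le N$, let $\zeta^{(n)}$ be the
nonnegative multiple of $(A_k\I[k\le N-2^n])_k$ with norm $2^{n/2}$. If
$\omega=0$, take all these vectors to be zero. Put
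$\zeta=\zeta^*+\sum_n\zeta^{(n)}$, extended by zero to all integers. Since
$\Phi(\tilde\omega,\infty)\le\Phi(\tilde\omega,T)+1/T$, the first part
of~\eqref{eq:A} gives
\begin{equation}\label{eq:dual}
W_T(\tilde\omega,\ell)\le\sqrt{\ell/T}+\sqrt2\sum_kA_k\zeta_k.
\end{equation}

For every integer $i$, the triangle inequality gives
\[
\Bigl(\sum_{k\ge i}\zeta_k^2\Bigr)^{1/2}
\le\sqrt\ell+\sum_{n:\,2^n\le N-i}2^{n/2}\lesssim\sqrt{\ell+|N-i|}.
\]
Let $\tilde\zeta_j=\sum_{d\in\mathbb Z}2^{-|d|/2}\zeta_{j+d}$. By the triangle
inequality again, for $i\le N$,
\[
\Bigl(\sum_{j\ge i}\tilde\zeta_j^2\Bigr)^{1/2}
\lesssim\sum_d2^{-|d|/2}\sqrt{\ell+N-i+|d|}\lesssim\sqrt{\ell+N-i}.
\]
So $\theta_j=c\,2^{-j/2}(\tilde\zeta_j+\sqrt\ell\,\I[j=N])$
satisfies~\eqref{eq:budget} for a small universal $c>0$. The second part
of~\eqref{eq:A} gives $\sum_j\gamma_j2^{-j/2}\tilde\zeta_j=\sum_kA_k\zeta_k$.
By~\eqref{eq:dual},
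\[
\Delta\ge\frac c4\sqrt{\ell/T}+\frac c8\sum_kA_k\zeta_k
\gtrsim W_T(\tilde\omega,\ell).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}
\begin{proof}
Use~\eqref{eq:eps} with $\bar\Gamma=\Gamma_t$ and the whole chain as one segment
$G$. As in~\eqref{eq:sum}, $|C_t|\le2\epsilon_p(G)$, and
$\ell_G\lesssim\ln(t/\alpha)$. We have
$\|\delta_j\|_p\le2\omega_{t,p}(6\cdot2^j)$. The sum of $m^{-p}$ over
$6\cdot2^j\le m<12\cdot2^j$ is at least $2^{-j(p-1)}/24$, and $12\cdot2^J\le6t$.
Hence $S_p(G)\le96\sum_{m\le6t}\omega_{t,p}(m)^p/m^p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}
\begin{proof}
(a) Let $Y_i'(\delta)\ge0$ be the first term of~\eqref{eq:score}. Its
conditional mean is $V(\delta)+\mu(\delta)$, where
$\mu(\delta)=\E_{x\sim D}\sum_a\delta^-(a;x)$ is now known. Replace $Y_i$ by
$Y_i'$ in~\eqref{eq:X}, subtract $\lambda\mu(\sigma\delta_B)$ from the sum, and
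declare every stake safe. The payoffs are nonnegative and~\eqref{eq:moment}
still holds, so Lemma~\ref{lem:segment} is unchanged. The condition on
$\rho(\delta_j)$ was used only for safety. Thus Lemma~\ref{lem:chain} applies
with $\bar\Gamma=1/t$.

(b) Let a context consist of $M$ signs, with $2^t/M\le0.01$. Action $1$ always
pays $1$ and the other action pays $0$. Given an index $S$, let
\[
\pi_s(1;x)=\gamma\min\{m,\max(0,s-t+m)\}\,\I[x_S=-1].
\]
Under $P$ the signs are independent and fair. After round $t-m$ the learner
picks $S$ uniformly among the coordinates that have always been $+1$, or
arbitrarily if there are none. Then $V(\pi_t)=\gamma m/2$.

Under $Q$ the index $S$ is drawn uniformly in advance, coordinate $S$ is always
$+1$, and the other signs are fair. Then $V(\pi_t)=0$, and every component of
$Q$ has the stated properties.

The likelihood ratio $Z$ is that of Step~4 above, with one interval and
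$\theta=1$. So $\E_PZ^2\le1.01\cdot2^m\le1.01\,\alpha^{-1/4}$, and
$Q(\gamma m/2\notin C_t)\le\sqrt{1.01\,\alpha^{3/4}}\le0.33$. Also
$Q(0\notin C_t)\le0.05$. Some component of $Q$ therefore has
$|C_t|\ge\gamma m/2$ with probability at least $1/2$.
\end{proof}

\subsection{Details for Section~\ref{sec:gated}}
With $h_i$ in~\eqref{eq:score}, the score keeps its conditional mean and its
lower bound. Inequality~\eqref{eq:moment} with $p=2$ becomes
$\E_{i-1}Y_i(\delta)^2\le2\,\E_{x\sim D}\sum_a\delta^2/h_i$. Every round $i$ in
the chain of $t$ satisfies $t/6<2^J<i\le t$. Since~\eqref{eq:twosided} holds path
by path, we may bound each $h_i$ below by the minimum over these rounds.

For gated deployment, the increments of a chain sum to $\pi_t-h$. The identity
$\delta_j=\pi_{s_j}-\pi_{s_{j+1}}$ still holds with $\pi_0=h$. The proof
otherwise used only $\bar\Gamma\ge1/t$ and $|C_t|\le2$.

\subsection{Proof of Theorem~\ref{thm:sgd}}
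\begin{proof}
Let $F(\theta)=\E f(\theta;x,a,r)$ and $\varepsilon_s=F(\theta_s)-\min_\Theta F$.
We use Theorem~2 of Shamir and Zhang~\cite{shamir}. For projected stochastic
subgradient descent on a convex function, with diameter and subgradient norms at
most $1$ and steps $1/\sqrt s$, it states that
$\E\varepsilon_s\le2(2+\ln s)/\sqrt s$.

Fix $1\le m\le t/2$ and let $s=t-m$. Put $U_i=|\theta_i-\theta_s|^2$ for
$s\le i\le t$. Projection is nonexpansive, so
\[
U_{i+1}\le U_i-\frac2{\sqrt i}\langle\nabla_i,\theta_i-\theta_s\rangle+\frac1i.
\]
By convexity,
$-\langle\E_{i-1}\nabla_i,\theta_i-\theta_s\rangle\le F(\theta_s)-F(\theta_i)\le\varepsilon_s$.
Therefore
\[
U_i\le m\Bigl(\frac{2\varepsilon_s}{\sqrt s}+\frac1s\Bigr)+N_i,\qquad
N_i=\sum_{k=s}^{i-1}\frac2{\sqrt k}
\langle\E_{k-1}\nabla_k-\nabla_k,\theta_k-\theta_s\rangle,
\]
where $N_i$ is a martingale. Let $b$ be the expectation of the first term, so
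that $m/s\le b\lesssim m(\ln t)/t$. Then $\E U_i\le b$, and hence
$\E N_t^2\le4mb/s\le4b^2$. Doob's inequality gives $\E\max_iU_i\le5b$.

It follows that
$\E\,\omega_t(m)^2\le4L^2\,\E\max_iU_i\lesssim L^2m(\ln t)/t$ for $m\le t/2$. For
larger $m$ we use $\omega_t(m)\le2L$. Summing in~\eqref{eq:rough} gives
$\E\Phi_t\lesssim L^2(\ln t)^2/t$.

Finally, $L\ge\|\pi^\theta\|\ge1$, and
$\sum_{i=t-m}^{t-1}i^{-1/2}\le3m/\sqrt t$ for $m<t$. So $\Gamma_t\le3L/\sqrt t$.
The claim follows from~\eqref{eq:simple} and Jensen's inequality.
\end{proof}

\end{document}
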